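# Reading Curvature from the Gradient: Sharp Coordinate Descent Bounds in Normal Probability Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** Random coordinate descent has been used to generate test points in an inner approximation scheme for probability maximization. The existing guarantee for a step vanishes with the regularization parameter. We ask what a step is worth without regularization, and answer this for nondegenerate normal distributions. Let the $n$ variables be scaled so that the inverse covariance matrix $Q$ has a unit diagonal. We show that the Hessian of the negative logarithm of the distribution function, after a diagonal rescaling computed from the gradient, obeys on the whole space exactly those diagonal bounds that $Q$ obeys. This leads to a coordinate step computed from one exact function value and one exact partial derivative. Taken along a uniformly selected axis, the step closes in expectation at least the fraction $\lambda_{\min}(Q)/n$ of the gap in the test point subproblem. For every covariance matrix, this is the largest fraction valid for all starting points and dual prices, even if exact line search is allowed.

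**Keywords** Stochastic programming, probability maximization, multivariate normal distribution, logconcavity, coordinate-descent methods

## 1 Introduction

We are concerned with the problem

$$\max\ \mathrm P(Tx\ge\zeta)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

in which $\zeta$ is an $n$-dimensional normal vector with a positive definite covariance matrix $C$. We write $F$ for its distribution function, and $\varphi=-\log F$. By Prékopa's theorem [16], $\varphi$ is convex.

Fábián et al. [10] solved (1) by approximating the epigraph of $\varphi$ from the inside. A master problem returns a point $\bar z$ and a dual price vector $\bar u$. A new test point is then found by approximately minimizing $\varphi(z)-\bar u^Tz$, starting from $\bar z$. A randomized version appeared in [9], and convergence for normal distributions was studied in [8].

Csizmás, Drenyovszki, Szántai and Fábián [6] reduced the work on the subproblem to a single step of Nesterov's random coordinate descent [15]. They measure the information content of the resulting cut by the fraction of the gap that it closes. With probability at least $1/n$, this fraction is at least $\alpha/(nL_{\max})$, where $\alpha$ is a strong convexity parameter and $L_{\max}$ is a coordinate Lipschitz constant. As $\varphi$ is not strongly convex, $\alpha$ is supplied by a regularizing term $\frac\rho2\|z\|^2$. The experiments in [6], however, were run with $\rho=0$, and the steps were useful nevertheless.

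In this paper we determine how much of the gap a coordinate step can be guaranteed to close for $\varphi$ itself. The curvature of $\varphi$ may be arbitrarily small, and may differ by many orders of magnitude between the axes. It turns out that the first derivatives reveal these differences, one axis at a time.

We shift $\zeta$ to have zero mean, and measure each component in units of its conditional standard deviation given the others. Thus, **throughout the paper, $Q=C^{-1}$ has a unit diagonal**. Let $\lambda$ and $\Lambda$ be the extreme eigenvalues of $Q$, and $\Phi$ the standard normal distribution function. Given $z$, define $a_1,\dots,a_n$ by $\Phi'(a_i)/\Phi(a_i)=\partial_iF(z)/F(z)$. We are going to prove that

$$\prod_{i=1}^n\left(\frac{\Phi(a_i+\Lambda h_i)}{\Phi(a_i)}\right)^{1/\Lambda}\le\ \frac{F(z+h)}{F(z)}\ \le\ \prod_{i=1}^n\left(\frac{\Phi(a_i+\lambda h_i)}{\Phi(a_i)}\right)^{1/\lambda}\qquad(z,h\in\mathbb R^n), \tag{2}$$

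and that neither constant can be improved, whatever $C$ is. The right-hand inequality is the main point. It strengthens logconcavity, which is the same statement with $\lambda$ sent to zero. It yields an explicit coordinate step that closes in expectation at least the fraction $\lambda/n$ of the gap. No rule for the step length guarantees more for all $\bar z$ and $\bar u$. Function values and derivatives are assumed to be exact.

The standard global bounds on the Hessian are $0\preceq\nabla^2\varphi\preceq Q$; see [18] for a recent use of such bounds. They say nothing about conditioning. Chak, Rico and Zanella [4] bound condition numbers of unpenalized probit likelihoods, which are products of univariate factors.

The constant $\lambda/n$ is familiar from other settings. It governs random coordinate descent on the quadratic $\frac12z^TQz$ (Leventhal and Lewis [13]). It is also the entropy contraction rate that Ascolani, Lavenant and Zanella [1] obtain for the Gibbs sampler, specialized to our distribution. Their transport argument suggested that the same constant should govern exact line searches on $\varphi$, though the proof below takes another route.

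Bounds on a Hessian in terms of the gradient, and their algorithmic use, were developed by Maddison, Paulin, Teh and Doucet [14] and by Laude and Patrinos [12]. Our contribution is to show that $\varphi$ satisfies such bounds, and to find the best constants.

Section 2 derives models and steps from a curvature assumption. Section 3 establishes this assumption for the normal distribution and proves sharpness. As a by-product, we confirm the conjecture of [6] that the second axis-directional derivatives diminish at high probability levels. Examples follow in section 4.

## 2 Models and Steps in an Idealized Setting

We start with the univariate functions

$$\omega(a)=-\log\Phi(a),\qquad r(a)=-\omega'(a)=\frac{\Phi'(a)}{\Phi(a)}\qquad(a\in\mathbb R).$$

**Lemma 2.1** *The function $r$ is a decreasing diffeomorphism of $\mathbb R$ onto $(0,\infty)$. The function $\psi=\omega''\circ r^{-1}$ is increasing and concave on $(0,\infty)$. Moreover $0<\psi<1$, and $\psi(y)\to1$ as $y\to\infty$.*

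The proof is given in appendix A.

In this section, $\phi:\mathbb R^n\to\mathbb R$ is a twice continuously differentiable function, and $\mathcal N$ is the open negative orthant. The letter $D$ always denotes a diagonal matrix with positive diagonal entries $d_1,\dots,d_n$.

**Assumption 2.2** *We have $\nabla\phi(z)\in\mathcal N$ and $\nabla^2\phi(z)\succ0$ for every $z$. For every $u\in\mathcal N$, the function $\phi(z)-u^Tz$ tends to infinity as $\|z\|\to\infty$.*

It follows that $\nabla\phi$ is a diffeomorphism of $\mathbb R^n$ onto $\mathcal N$. Let

$$g_i(z)=-\partial_i\phi(z),\qquad\Psi(z)=\operatorname{diag}\big(\psi(g_1(z)),\dots,\psi(g_n(z))\big). \tag{3}$$

For the separable function $\phi(z)=\sum_i\omega(z_i)$, the matrix $\Psi(z)$ is just the Hessian.

**Assumption 2.3** *With a positive definite matrix $Q$ having a unit diagonal, the following hold for every $z$.*

*(i) If $D\preceq Q$, then $\nabla^2\phi(z)\succeq D\Psi(z)$.*

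*(ii) If $D\succeq Q$, then $\nabla^2\phi(z)\preceq D\Psi(z)$.*

*(iii) $\partial_i^2\phi(z)\le\psi(g_i(z))$ for $i=1,\dots,n$.*

### 2.1 Separable Models

Given a point $\bar z$, let $a_i=r^{-1}(g_i(\bar z))$, and

$$s_i(t)=\omega(a_i+t)-\omega(a_i),\qquad S_D(h)=\sum_{i=1}^n\frac1{d_i}\,s_i(d_ih_i). \tag{4}$$

The model $S_D$ agrees with $\Delta(h)=\phi(\bar z+h)-\phi(\bar z)$ to first order at $h=0$. The next statement is an instance of the conjugate duality used in [14] and [12]. We include its short proof.

**Observation 2.4** *Under assumptions 2.2 and 2.3, the following hold for all $h\in\mathbb R^n$ and $t\in\mathbb R$.*

*(i) If $D\preceq Q$, then $\Delta(h)\ge S_D(h)$.*

*(ii) If $D\succeq Q$, then $\Delta(h)\le S_D(h)$.*

*(iii) $\Delta(te_i)\le s_i(t)$ for $i=1,\dots,n$.*

*Proof.* The gradients of $\Delta$ and $S_D$ are diffeomorphisms onto $\mathcal N$. Hence the conjugates are twice differentiable on $\mathcal N$. At $u=\nabla\phi(z)$, their Hessians are

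$$\nabla^2\Delta^\star(u)=\big(\nabla^2\phi(z)\big)^{-1},\qquad\nabla^2S_D^\star(u)=\big(D\Psi(z)\big)^{-1}.$$

In case (i), the difference $S_D^\star-\Delta^\star$ is therefore convex on $\mathcal N$. Its value and gradient vanish at $\nabla\phi(\bar z)$, so it is nonnegative. Consequently,

$$\Delta(h)=\max_{u\in\mathcal N}\{u^Th-\Delta^\star(u)\}\ \ge\ \max_{u\in\mathcal N}\{u^Th-S_D^\star(u)\}=S_D(h).$$

In case (ii) the inequalities are reversed. For (iii), apply the argument of (ii) to the univariate function $t\mapsto\Delta(te_i)$, with $D=1$. □

### 2.2 Coordinate Steps

The test point subproblem is

$$\mathcal F=\min_{z\in\mathcal Z}f(z),\qquad f(z)=\phi(z)-\bar u^Tz. \tag{5}$$

We allow two cases. Either $\mathcal Z$ is a bounded closed box and $\bar u$ is arbitrary, or $\mathcal Z=\mathbb R^n$ and $\bar u\in\mathcal N$.

Starting from $\bar z\in\mathcal Z$, we move along axis $i$ by

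$$t_i=r^{-1}(-\bar u_i)-r^{-1}\big(g_i(\bar z)\big), \tag{6}$$

stopping if we would leave $\mathcal Z$. Here $r^{-1}(y)=+\infty$ for $y\le0$. Let $z^{(i)}$ denote the point reached. The step needs one partial derivative of $\phi$, and no Lipschitz constant.

**Theorem 2.5** *Let assumptions 2.2 and 2.3 hold. Let axis $i$ be selected with probability $w_i>0$, and put*

$$\theta=\lambda_{\min}\big(W^{1/2}QW^{1/2}\big),\qquad W=\operatorname{diag}(w_1,\dots,w_n). \tag{7}$$

*Then $f(z^{(i)})\le f(\bar z)$ for every $i$, and*

$$\sum_{i=1}^nw_i\big(f(\bar z)-f(z^{(i)})\big)\ \ge\ \theta\,\big(f(\bar z)-\mathcal F\big). \tag{8}$$

*For uniform selection, $\theta=\lambda_{\min}(Q)/n$.*

*Proof.* The convex function $s_i(t)-\bar u_it$ has the derivative $-r(a_i+t)-\bar u_i$. Hence our step minimizes it over those $t$ for which $\bar z+te_i\in\mathcal Z$. By observation 2.4 (iii), every such $t$ satisfies

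$$f(z^{(i)})-f(\bar z)\le s_i(t)-\bar u_it. \tag{9}$$

Taking $t=0$ gives the first claim.

Let $D=\theta W^{-1}$. Then $D\preceq Q$, and in particular $d_i\le1$. Let $\bar z+h$ solve (5). As $\mathcal Z$ is a product of intervals, we may take $t=d_ih_i$ in (9). Multiplying by $w_i=\theta/d_i$ and summing, we get

$$\sum_iw_i\big(f(z^{(i)})-f(\bar z)\big)\le\theta\big(S_D(h)-\bar u^Th\big)\le\theta\big(\mathcal F-f(\bar z)\big),$$

where the second inequality is observation 2.4 (i). □

Let us translate this into the language of cuts. Let $\phi_k\ge\phi$ be the polyhedral inner model built on test points $z_0,\dots,z_k\in\mathcal Z$. The master problem returns a pair satisfying $\phi_k(\bar z)+\phi_k^\star(\bar u)=\bar u^T\bar z$; see observation 2.1 in [6]. The new cut $\ell(u)=u^Tz^{(i)}-\phi(z^{(i)})$ is a minorant of $\phi_{\mathcal Z}^\star(u)=\sup_{z\in\mathcal Z}\{u^Tz-\phi(z)\}$.

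**Corollary 2.6** *In the setting of theorem 2.5, the expectation over the selected axis satisfies*

$$\mathrm E\,\ell(\bar u)\ \ge\ \theta\,\phi_{\mathcal Z}^\star(\bar u)+(1-\theta)\,\phi_k^\star(\bar u). \tag{10}$$

*Proof.* We have $\ell(\bar u)=-f(z^{(i)})$, $\phi_{\mathcal Z}^\star(\bar u)=-\mathcal F$ and $\phi_k^\star(\bar u)\le-f(\bar z)$. Substitute these into (8), noting that $\theta\le1$. □

At each iteration, at least one axis satisfies (10) without the expectation. If the axes are selected independently, such cuts almost surely occur infinitely often. This is what the convergence theorem of [6] (theorem 2.7 there) requires of the cuts. Its other hypotheses, such as bounded dual iterates, are still needed.

### 2.3 Steps with the Full Gradient

If all the partial derivatives are available, the model can be minimized directly over the feasible set. This is the anisotropic proximal gradient method of [12], and its usual analysis takes the following form.

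**Corollary 2.7** *Let assumptions 2.2 and 2.3 hold, and let $D/\kappa\preceq Q\preceq D$. Let $z^\star$ minimize $\phi$ over a convex compact set $\mathcal C$. Given $\bar z\in\mathcal C$, let $z^+$ minimize $S_D(z-\bar z)$ over $\mathcal C$. Then*

$$\phi(z^+)-\phi(z^\star)\le\Big(1-\frac1\kappa\Big)\big(\phi(\bar z)-\phi(z^\star)\big).$$

*Proof.* With $h=z^\star-\bar z$, we have $\bar z+h/\kappa\in\mathcal C$. Observation 2.4 gives

$$\phi(z^+)-\phi(\bar z)\le S_D(h/\kappa)=\tfrac1\kappa S_{D/\kappa}(h)\le\tfrac1\kappa\big(\phi(z^\star)-\phi(\bar z)\big).\qquad\square$$

## 3 Applying the Models to the Normal Distribution Function

From now on, $g_i$ and $\Psi$ are defined by (3) with $\phi=\varphi$, and $Q=C^{-1}$. Our main result is

**Theorem 3.1** *Let $F$ be the distribution function of a centered nondegenerate normal vector whose inverse covariance matrix $Q$ has a unit diagonal. Then $\varphi=-\log F$ satisfies assumption 2.2. Moreover, for any positive diagonal matrix $D$:*

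*(i) $\nabla^2\varphi(z)\succeq D\Psi(z)$ holds for every $z$ if and only if $Q\succeq D$.*

*(ii) $\nabla^2\varphi(z)\preceq D\Psi(z)$ holds for every $z$ if and only if $Q\preceq D$.*

*(iii) $\partial_i^2\varphi(z)\le\psi(g_i(z))$ holds for every $z$ and $i$.*

Hence all of section 2 applies to the unregularized objective. Observation 2.4 with $D=\lambda I$ and $D=\Lambda I$ gives (2). Expanding (2) to second order at $h=0$, the 'only if' parts show that its constants are best possible.

In corollary 2.7 we may take $\kappa$ to be the condition number of the correlation matrix $R$, by setting $d_i=1/(C_{ii}\lambda_{\min}(R))$.

### 3.1 Verification of the Assumptions of Section 2

Fix $z$, and let $\nu$ be the conditional distribution of $\zeta$ given $\zeta\le z$. Substituting $y=z-x$ in the integral defining $F$, we obtain

$$\varphi(z)=\text{const}+\tfrac12z^TQz-\log\int_{y\ge0}\exp\big(y^TQz-\tfrac12y^TQy\big)\,dy. \tag{11}$$

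Differentiation yields the well-known formulas

$$\nabla\varphi(z)=Q\,\mathrm E_\nu x,\qquad\nabla^2\varphi(z)=Q-Q\operatorname{Cov}_\nu(x)\,Q. \tag{12}$$

Let $\pi_i$ be the conditional distribution of $\zeta$ given $\zeta_j\le z_j$ for all $j\ne i$. Let moreover

$$p_i=\pi_i(x_i\le z_i)\in(0,1),\qquad b_i=\Phi^{-1}(p_i).$$

**Observation 3.2** *We have $g_i(z)>0$, and $\partial_i^2\varphi(z)\le\psi(g_i(z))\le\omega''(b_i)$.*

*Proof.* Given the other components, $\zeta_i$ is normal with mean $-\sum_{j\ne i}Q_{ij}\zeta_j$ and variance 1. Hence $p_i=\mathrm E_{\pi_i}\Phi(Y)$, where $Y=z_i+\sum_{j\ne i}Q_{ij}x_j$. Neither $\pi_i$ nor the ratio $F(z)/p_i$ depends on $z_i$.

Let a tilde indicate that $\pi_i$ is reweighted by $\Phi(Y)/p_i$. Differentiating in $z_i$, we get

$$g_i=\widetilde{\mathrm E}\,r(Y)>0,\qquad\partial_i^2\varphi=\widetilde{\mathrm E}\,\psi(r(Y))-\widetilde{\operatorname{Var}}\,r(Y).$$

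As $\psi$ is concave, Jensen's inequality gives $\partial_i^2\varphi\le\psi(g_i)$.

The function $\Phi'\circ\Phi^{-1}$ is also concave, its derivative being $-\Phi^{-1}$. Therefore

$$g_i=\frac{\mathrm E_{\pi_i}\Phi'(Y)}{p_i}\le\frac{\Phi'(b_i)}{p_i}=r(b_i).$$

Applying the increasing function $\psi$ completes the proof. □

The same quantities $\omega''(b_i)$ also bound the whole Hessian from below.

**Theorem 3.3** *If $D\preceq Q$, then*

$$v^T\nabla^2\varphi(z)\,v\ \ge\ \sum_{i=1}^nd_i\,\omega''(b_i)\,v_i^2\qquad(v\in\mathbb R^n).$$

This is the central step, and it is proved in appendix B.

*Proof of theorem 3.1, apart from the 'only if' statements.* Part (iii) is contained in observation 3.2. The 'if' part of (i) follows from the same observation and theorem 3.3.

For (ii), let $D\succeq Q$, so that $C\succeq D^{-1}$. We can write $\zeta=\xi+D^{-1/2}\xi'$ with independent normal vectors, where $\xi'$ is standard and $\xi$ may be degenerate. Then

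$$F(z)=\mathrm E\prod_i\Phi(Y_i),\qquad Y_i=\sqrt{d_i}\,(z_i-\xi_i).$$

Let the tilde now indicate reweighting by $\prod_i\Phi(Y_i)/F(z)$. Differentiation gives $g_i=\sqrt{d_i}\,\widetilde{\mathrm E}\,r(Y_i)$. It also shows that $\nabla^2\varphi$ equals $\operatorname{diag}\big(d_i\widetilde{\mathrm E}\,\psi(r(Y_i))\big)$ minus a covariance matrix. Since $\psi$ is concave and increasing, and $d_i\ge Q_{ii}=1$, we obtain

$$\nabla^2\varphi(z)\preceq\operatorname{diag}\big(d_i\,\psi(g_i/\sqrt{d_i})\big)\preceq D\Psi(z).$$

It remains to check assumption 2.2. We have seen that $g_i>0$, and (i) with $D=\lambda I$ shows that the Hessian is positive definite. Since $F(z)\le\Phi(z_i/\sqrt{C_{ii}})$ for each $i$, any $u\in\mathcal N$ satisfies

$$\varphi(z)-u^Tz\ \ge\ \sum_i\Big(\tfrac1n\,\omega\big(z_i/\sqrt{C_{ii}}\big)+|u_i|\,z_i\Big).$$

Each summand is continuous and tends to infinity as $z_i\to\pm\infty$. □

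We can now settle the conjecture in section 4 of [6].

**Corollary 3.4** *Let $0<p<1$. On the level set $\{z\mid F(z)\ge p\}$, we have*

$$0<\partial_i^2\varphi(z)\le\omega''\big(\Phi^{-1}(p)\big)\qquad(i=1,\dots,n).$$

*The bound is smaller than 1, decreases in $p$, and tends to zero as $p\to1$.*

*Proof.* We have $p_i\ge F(z)\ge p$, and $\omega''=\psi\circ r$ is decreasing. Hence observation 3.2 gives the bound. Finally, $\omega''(a)=r(a)(r(a)+a)\to0$ as $a\to\infty$. □

For unscaled variables, the bound is multiplied by $(C^{-1})_{ii}$. In comparison, the constants in corollary 3.3 of [6] are unbounded as $p\to0$, and stay away from zero as $p\to1$.

### 3.2 Sharpness

Let $\mathbf 1$ be the all-ones vector, and let $z(s)=-sC\mathbf 1$ for $s>0$.

**Observation 3.5** *As $s\to\infty$, we have $\Psi(z(s))\to I$. Moreover, $\nabla^2\varphi(z(s)+h)\to Q$ uniformly for $h$ in bounded sets.*

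*Proof.* At the point $z(s)+h$, the integrand in (11) is

$$\exp\big(-s\mathbf 1^Ty\big)\,\exp\big(h^TQy-\tfrac12y^TQy\big).$$

This is proportional to the density of $y=z(s)+h-x$ under $\nu$. Uniformly for bounded $h$, the second factor is bounded, and tends to 1 as $y\to0$. Rescaling $y$ by $s$ thus shows that $\mathrm E_\nu\|y\|^2=O(s^{-2})$.

By (12), the Hessian tends to $Q$, and $g_i(z(s))=s+O(s^{-1})$. Lemma 2.1 then gives $\Psi(z(s))\to I$. □

Letting $s\to\infty$ proves the 'only if' statements, and completes the proof of theorem 3.1. The same points show that the guarantee (8) cannot be improved by any other choice of step lengths.

**Theorem 3.6** *Let $\varphi$ be as in theorem 3.1, let $\mathcal Z=\mathbb R^n$, and fix the probabilities $w_i>0$. With $f(z)=\varphi(z)-\bar u^Tz$, we have*

$$\inf\ \frac{\sum_iw_i\big(f(\bar z)-\min_tf(\bar z+te_i)\big)}{f(\bar z)-\mathcal F}\ =\ \lambda_{\min}\big(W^{1/2}QW^{1/2}\big),$$

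*where the infimum is taken over all $\bar u\in\mathcal N$ and all $\bar z$ that do not minimize $f$. The infimum is the same if the exact line search is replaced by the step (6).*

*Proof.* By theorem 2.5, it is enough to show that the infimum for exact line search is at most the number $\theta$ of (7).

Take $\bar u=\nabla\varphi(z(s))$, so that $z(s)$ minimizes $f$. By observation 3.5, the convex functions $h\mapsto f(z(s)+h)-\mathcal F$ converge to $\frac12h^TQh$, uniformly on bounded sets. As the limit is a positive definite quadratic, their minima along any fixed line converge as well.

Choose $h\ne0$ with $WQh=\theta h$, and let $\bar z=z(s)+h$. The decrease along axis $i$ tends to $\frac12(Qh)_i^2$. Hence the ratio tends to $h^TQWQh/h^TQh=\theta$. □

**Remark 3.7** The points $z(s)$ lie far in the lower tail. Sharpness therefore refers to guarantees on the whole space. The bounds remain valid on any level set, but we do not claim that they are best possible there.

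## 4 Examples

We first show that the form of the step matters. Let $n=1$, $\bar z=a$ and $\bar u=-r(a+1)$. As $a\to\infty$, the gap is

$$f(\bar z)-\mathcal F=\omega(a)-\omega(a+1)-r(a+1)\sim r(a)/a.$$

By convexity, a gradient step with a fixed multiplier $1/L$ gains at most $r(a)^2/L$. The fraction of the gap that it closes thus tends to zero as the probability level approaches 1. The step (6) has length 1, and closes the whole gap.

Next, let the correlation matrix be $R_{ij}=c^{|i-j|}$ with $0\le c<1$. Its eigenvalues lie between $\frac{1-c}{1+c}$ and $\frac{1+c}{1-c}$, and the diagonal entries of $R^{-1}$ are at most $\frac{1+c^2}{1-c^2}$. Hence

$$\lambda\ge\frac{(1-c)^2}{1+c^2}.$$

For $c=\frac12$, a step along a uniformly selected axis closes in expectation at least $\frac1{5n}$ of the subproblem gap. A step of corollary 2.7 closes at least $\frac19$ of the optimality gap. Both statements hold in every dimension and at every probability level.

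Finally, let $n=2$, with correlation $c$, and let $z=0$. Here

$$F=\frac14+\frac{\arcsin c}{2\pi},\qquad g_1=g_2=g=\frac{\sqrt{1-c^2}}{2\sqrt{2\pi}\,F}.$$

With $\delta=\sqrt{1-c^2}/(2\pi F)$, the Hessian has diagonal entries $g^2+c\delta$ and off-diagonal entries $g^2-\delta$. Rounded values are shown below.

| $c$ | $\psi(g)$ | $\partial_1^2\varphi/\psi(g)$ | eigenvalues of $\Psi^{-1}\nabla^2\varphi$ | $[\lambda,\Lambda]$ |
|---|---|---|---|---|
| $0.5$ | 0.519 | 0.917 | 0.637, 1.196 | $[0.5,\ 1.5]$ |
| $-0.5$ | 0.707 | 0.935 | 0.585, 1.285 | $[0.5,\ 1.5]$ |

## 5 Conclusions

For a nondegenerate normal distribution, the flatness of $-\log F$ is removed by a diagonal rescaling that the gradient determines. The conditioning that remains is no worse than that of the scaled inverse covariance matrix. Regularization is therefore not needed to give coordinate steps a uniform information content. In the worst case, the step (6) is as good as an exact line search.

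Our guarantee for coordinate steps concerns individual cuts, and we have not derived a rate for the outer cutting-plane scheme. The effect of errors in estimated derivatives, and the practical performance of the step (6), remain to be studied.

## A The Univariate Curvature Function

The bounds and the monotonicity of $\omega''$ go back to Sampford [17]. We prove them together with the concavity of $\psi$.

*Proof of lemma 2.1.* We have $\omega''=-r'=r(r+a)$. Let $X$ be a standard normal variable conditioned on $X\le a$. Then $\mathrm E(a-X)=r(a)+a$ and $\operatorname{Var}X=1-\omega''(a)$ are both positive. Hence $0<\omega''<1$. Since $r(a)>-a$, and $r(a)\to0$ as $a\to\infty$, the claim on $r$ follows.

With $y=r(a)$, we have $\psi=y^2+ya$ and $da/dy=-1/\psi$. Therefore

$$\psi'=y+\frac\psi y-\frac y\psi,\qquad\psi''=2-\frac2\psi+\frac{y\psi'}{\psi^2}. \tag{13}$$

As $\psi<1$, we have $\psi''<0$ wherever $\psi'\le0$. If $\psi'(y_0)\le0$ held at some $y_0$, then $\psi'$ would be strictly decreasing on $[y_0,\infty)$, and $\psi$ would eventually become negative. Thus $\psi'>0$. By (13), this implies $1/\psi-1<y^{-2}$, so $\psi(y)\to1$.

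For concavity, let $N=\psi^2\psi''$. From (13) we get

$$N=2\psi^2-2\psi+y\psi'=\psi(2\psi-1)-y^2\Big(\frac1\psi-1\Big),\qquad N'=(4\psi-1)\psi'+\frac{yN}{\psi^2}.$$

Suppose that $N(y_0)\ge0$. Then $\psi>\frac12$ at $y_0$, and hence on $[y_0,\infty)$. On this half-line, $N'>0$ wherever $N\ge0$, so $N$ stays nonnegative. Then $\psi$ is convex and strictly increasing there, which contradicts $\psi<1$. □

## B The Lower Bound on the Hessian

We follow the $L^2$ approach to the variance inequality of Brascamp and Lieb [2]. As in Helffer and Sjöstrand [11] and in Cordero-Erausquin, Fradelizi and Maurey [5], we retain the second-order term. This bounds $v^T\nabla^2\varphi(z)v$ from below by the energy of a vector field. The inequality $Q\succeq D$ splits that energy into $n$ scalar problems, one for each face of the orthant $\{x\le z\}$. Each of these is compared with a problem on a half-line.

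We use the following two published results, where $\gamma_n$ is the standard normal distribution on $\mathbb R^n$.

- *Caffarelli's contraction theorem* [3]. If $\gamma_n$ is conditioned on a convex set with nonempty interior, the resulting distribution is the image of $\gamma_n$ under a 1-Lipschitz map.
- *Ehrhard's rearrangement inequality* [7]. Let $k:\mathbb R^n\to\mathbb R$ be Lipschitz. Let $k^*:\mathbb R\to\mathbb R$ be the nonincreasing function whose distribution under $\gamma_1$ is that of $k$ under $\gamma_n$. Then $k^*$ is Lipschitz, and $\int|(k^*)'|^2d\gamma_1\le\int\|\nabla k\|^2d\gamma_n$.

We keep the notation of section 3.1, and write $\|y\|_C^2=y^TCy$.

**Lemma B.1** *If $k\in C_c^\infty(\mathbb R^n)$ vanishes on $\{x_i\ge z_i\}$, then*

$$\mathrm E_\nu\big[(1-k)^2+\|\nabla k\|_C^2\big]\ \ge\ \omega''(b_i).$$

*Proof.* Write $b=b_i$. Under $\pi_i$, the vector $C^{-1/2}x$ is standard normal conditioned on a convex set. Hence $\pi_i$ is the image of $\gamma_n$ under $C^{1/2}M$, where $M$ is a 1-Lipschitz map.

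The function $y\mapsto|k(C^{1/2}M(y))|$ is bounded and Lipschitz. Almost everywhere, the norm of its gradient is at most $\|\nabla k(C^{1/2}M(y))\|_C$. Let $k^*$ be its rearrangement. Since $\pi_i(k\ne0)\le p_i=\Phi(b)$, we have $k^*=0$ on $[b,\infty)$.

Both $k$ and $\nabla k$ vanish on $\{x_i>z_i\}$, and $\nu$ is $\pi_i$ conditioned on the complement of this set. Thus Ehrhard's inequality gives

$$\begin{aligned}p_i\,\mathrm E_\nu\big[(1-k)^2+\|\nabla k\|_C^2\big]&\ge p_i+\mathrm E_{\pi_i}\big[-2|k|+k^2+\|\nabla k\|_C^2\big]\\&\ge\langle1-k^*,\,1-k^*\rangle,\end{aligned} \tag{14}$$

where $\langle f_1,f_2\rangle=\int_{-\infty}^b(f_1f_2+f_1'f_2')\,d\gamma_1$.

Let $m(t)=1/r(t)=\int_0^\infty e^{ts-s^2/2}\,ds$. The functions $m$ and $m'$ are positive and bounded on $(-\infty,b]$. We have $m'=1+tm$, hence $(m'\Phi')'=m\Phi'$. Integration by parts shows that

$$\langle f_1,m\rangle=f_1(b)\,m'(b)\,\Phi'(b)$$

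for every bounded Lipschitz function $f_1$ on $(-\infty,b]$. We apply this to $f_1=1-k^*$ and to $f_1=m$. The Cauchy–Schwarz inequality then yields

$$\langle1-k^*,1-k^*\rangle\ \ge\ \frac{\langle1-k^*,m\rangle^2}{\langle m,m\rangle}=\frac{m'(b)}{m(b)}\,\Phi'(b)=(r(b)+b)\,\Phi'(b)=p_i\,\omega''(b).$$

Together with (14), this proves the lemma. □

*Proof of theorem 3.3.* To avoid boundary terms, we replace the faces of the orthant by a smooth convex penalty. The penalty is designed so that its curvature pays for a cutoff at the faces.

*The penalty.* Let $0<\varepsilon<1$. There is a smooth function $\chi:\mathbb R\to[0,1]$ such that

$$\chi=1\ \text{ on }(-\infty,-\varepsilon],\qquad\chi=0\ \text{ on }[0,\infty),\qquad\int|t|\,\chi'(t)^2\,dt\le\varepsilon^3.$$

Indeed, take a smooth $\beta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $t<0$, put $\chi(t)=\beta\big(B^{-1}\log(\varepsilon/|t|)\big)$. The integral equals $B^{-1}\int(\beta')^2$, so a large constant $B$ will do.

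Define the smooth convex function $U$ by

$$U=0\ \text{ on }(-\infty,-\varepsilon],\qquad U''=\varepsilon^{-2}(\chi')^2.$$

For $t\le0$ we have $0\le U(t)\le U(0)=\int|s|\,U''(s)\,ds\le\varepsilon$. By the Cauchy–Schwarz inequality, $\int(\chi')^2\ge1/\varepsilon$. Hence $U(t)\ge\varepsilon^{-3}t$ for $t>0$.

Let $\mu$ be the probability distribution with density proportional to $e^{-V}$, where

$$V(x)=\tfrac12x^TQx+\sum_iU(x_i-z_i).$$

Let $Z=\mathrm E\exp\big(-\sum_iU(\zeta_i-z_i)\big)$. As $\varepsilon\to0$, dominated convergence gives $Z\to F(z)$ and $\operatorname{Cov}_\mu(x)\to\operatorname{Cov}_\nu(x)$. Comparing densities, we also get

$$\mu\ge c_\varepsilon\,\nu,\qquad\text{where}\quad c_\varepsilon=e^{-n\varepsilon}F(z)/Z\to1. \tag{15}$$

*The energy identity.* For $\eta\in C_c^\infty(\mathbb R^n)$, let

$$q=C\nabla\eta,\qquad J=C\nabla^2\eta,\qquad\mathcal A\eta=\operatorname{div}q-\nabla V^Tq.$$

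Here $J$ is the Jacobian of $q$. Integration by parts gives, for any smooth function $G$,

$$\mathrm E_\mu[G\,\mathcal A\eta]=-\mathrm E_\mu[\nabla G^Tq],\qquad\mathrm E_\mu(\mathcal A\eta)^2=\mathrm E_\mu\big[\operatorname{tr}(J^2)+q^T\nabla^2V\,q\big]. \tag{16}$$

The functions $\mathcal A\eta$ are dense in the mean-zero subspace of $L^2(\mu)$. We recall the standard argument. If $G\in L^2(\mu)$ is orthogonal to all of them, then, by elliptic regularity, $G$ is a smooth solution of $\mathcal AG=0$. Therefore $\mathrm E_\mu\|\nabla(\eta G)\|_C^2=\mathrm E_\mu[G^2\|\nabla\eta\|_C^2]$ for every $\eta\in C_c^\infty(\mathbb R^n)$. Taking cutoffs that equal 1 on growing balls, and whose gradients tend to zero uniformly, shows that $G$ is constant.

Now fix $v$, and let $G(x)=v^TQ(x-\mathrm E_\mu x)$. Writing $U_i''=U''(x_i-z_i)$, we obtain from (16)

$$v^TQv-\mathrm E_\mu G^2+\mathrm E_\mu(G+\mathcal A\eta)^2=\mathrm E_\mu\Big[(v-q)^TQ(v-q)+\operatorname{tr}(J^2)+\sum_iU_i''q_i^2\Big]. \tag{17}$$

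*Separating the faces.* As $\nabla^2\eta$ is symmetric, we have $J^T=QJC$. Since $Q\succeq D$ and $JCJ^T\succeq0$, it follows that

$$\operatorname{tr}(J^2)=\operatorname{tr}(QJCJ^T)\ge\operatorname{tr}(DJCJ^T)=\sum_id_i\|\nabla q_i\|_C^2.$$

We use $Q\succeq D$ again in the first term on the right of (17), and $d_i\le1$ in the last. By (15), the right-hand side of (17) is then at least $c_\varepsilon\sum_id_i\mathcal E_i$, where

$$\mathcal E_i=\mathrm E_\nu\big[(v_i-q_i)^2+\|\nabla q_i\|_C^2+U_i''q_i^2\big].$$

*Bounding a single face.* Suppose that $v_i\ne0$, and let $k(x)=\chi(x_i-z_i)\,q_i(x)/v_i$. We have $v_i(1-k)=\chi\,(v_i-q_i)+(1-\chi)v_i$. By the convexity of the square,

$$v_i^2(1-k)^2\le(v_i-q_i)^2+v_i^2\,\mathbf 1_{\{x_i>z_i-\varepsilon\}}.$$

The triangle and Cauchy–Schwarz inequalities give

$$v_i^2\|\nabla k\|_C^2\le\big(\|\nabla q_i\|_C+\sqrt{C_{ii}}\,|\chi'q_i|\big)^2\le(1+\varepsilon^2C_{ii})\big(\|\nabla q_i\|_C^2+U_i''q_i^2\big).$$

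Lemma B.1 applies to $k$, and yields

$$\mathcal E_i\ \ge\ v_i^2\,\frac{\omega''(b_i)-\nu(x_i>z_i-\varepsilon)}{1+\varepsilon^2C_{ii}}.$$

This bound is trivially true for $v_i=0$, and it does not depend on $\eta$.

*Passing to the limit.* By density, the term $\mathrm E_\mu(G+\mathcal A\eta)^2$ in (17) can be made arbitrarily small. Hence

$$v^T\big(Q-Q\operatorname{Cov}_\mu(x)\,Q\big)v\ \ge\ c_\varepsilon\sum_id_iv_i^2\,\frac{\omega''(b_i)-\nu(x_i>z_i-\varepsilon)}{1+\varepsilon^2C_{ii}}.$$

Let $\varepsilon\to0$. By (12), the left-hand side tends to $v^T\nabla^2\varphi(z)v$. Since $\nu$ has a density and is supported in $\{x\le z\}$, the right-hand side tends to $\sum_id_i\,\omega''(b_i)\,v_i^2$. □

## References

1. F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
2. H.J. Brascamp and E.H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.
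3. L.A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000. Erratum: 225:449–450, 2002.
4. M. Chak, Z.F. Rico, and G. Zanella. Strong log-concavity in probit regression. arXiv:2605.31218, 2026.
5. D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214:410–427, 2004.
6. E. Csizmás, R. Drenyovszki, T. Szántai, and C.I. Fábián. Applying random coordinate descent in a probability maximization scheme. *Optimization Online*, 2024.
7. A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Annales Scientifiques de l'École Normale Supérieure*, 17:317–332, 1984.
8. C.I. Fábián. Gaining traction: on the convergence of an inner approximation scheme for probability maximization. *Central European Journal of Operations Research*, 29:491–519, 2021.
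9. C.I. Fábián, E. Csizmás, R. Drenyovszki, T. Vajnai, L. Kovács, and T. Szántai. A randomized method for handling a difficult function in a convex optimization problem, motivated by probabilistic programming. *Annals of Operations Research*, 2019. DOI: 10.1007/s10479-019-03143-z.
10. C.I. Fábián, E. Csizmás, R. Drenyovszki, W. van Ackooij, T. Vajnai, L. Kovács, and T. Szántai. Probability maximization by inner approximation. *Acta Polytechnica Hungarica*, 15:105–125, 2018.
11. B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74:349–409, 1994.
12. E. Laude and P. Patrinos. Anisotropic proximal gradient. arXiv:2210.15531, version of 2024.
13. D. Leventhal and A.S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Mathematics of Operations Research*, 35:641–654, 2010.
14. C.J. Maddison, D. Paulin, Y.W. Teh, and A. Doucet. Dual space preconditioning for gradient descent. *SIAM Journal on Optimization*, 31:991–1016, 2021.
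15. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22:341–362, 2012.
16. A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.
17. M.R. Sampford. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24:130–132, 1953.
18. Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions. Preprint, arXiv:2612.27537, 2026.
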